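\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\O{\Omega}
\def\ve{\varepsilon}
\def\bz{\boldsymbol{\zeta}}
\def\bn{\mathbf{n}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\fB{\mathfrak{B}}
\def\fC{\mathfrak{C}}
\def\fG{\mathfrak{G}}
\def\sip{a^{\rm sip}_h}
\def\ar{a^{\rm ar}_h}

\begin{document}

\title[An Exceptional Penalty Parameter]{An Exceptional Penalty Parameter for Discontinuous Galerkin Multigrid on an L-Shaped Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove matching upper and lower bounds for Liu's $W$-cycle algorithm for a piecewise linear discontinuous Galerkin discretization of an elliptic optimal control problem. The domain is L-shaped, and the meshes are the uniform ones of Liu's experiments. Let the penalty parameter $\sigma$ lie in a compact subset of $(4,\infty)$ and let the number $m$ of pre- and post-smoothing steps be sufficiently large. Then the supremum of the contraction numbers over the levels is comparable to $|\sigma-\sigma_*|m^{-2/3}+m^{-1}$, uniformly for regularization parameters $0<\beta\le1$, where $\sigma_*>4$ is an absolute constant. Thus the rate for convex domains survives for exactly one $\sigma>4$. For this value the unmodified method is also free of corner pollution. With pre-smoothing only, the rate is $m^{-1/3}$ for every $\sigma>4$.
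\end{abstract}

\maketitle

\section{Introduction}

Let $\O=(-\frac12,\frac12)^2\setminus([0,\frac12)\times(-\frac12,0])$ be the L-shaped domain, let $y_d\in L_2(\O)$ and let $0<\beta\le1$. Our model problem is to minimize
\[
\frac12\|y-y_d\|_{L_2(\O)}^2+\frac\beta2\|u\|_{L_2(\O)}^2
\]
over the pairs $(y,u)\in H^1_0(\O)\times L_2(\O)$ that satisfy
\[
a(y,v):=(\nabla y,\nabla v)+(\bz\cdot\nabla y+\gamma y,v)=(u,v)\qquad\forall v\in H^1_0(\O).
\]
Here $\bz\in[W^{1,\infty}(\O)]^2$, $\gamma\in L_\infty(\O)$ and $\gamma-\frac12\nabla\cdot\bz\ge0$. Once the control is eliminated and the adjoint state and the state are rescaled as in \cite{Liu}, the optimality system reads
\begin{equation}\label{eq:sp}
\cB((p,y),(q,z)):=\beta^{\frac12}a(q,p)-(y,q)-(p,z)-\beta^{\frac12}a(y,z)=-\beta^{\frac14}(y_d,q)
\end{equation}
for all $q,z\in H^1_0(\O)$.

Liu \cite{Liu} discretized \eqref{eq:sp} by a discontinuous Galerkin (DG) method, with the symmetric interior penalty (SIP) form for the diffusion, and proposed a $W$-cycle algorithm in the spirit of \cite{BLS14,BLS20}. On convex domains, with sufficiently many smoothing steps $m_1$ before and $m_2$ after the coarse grid correction, its contraction number is $O([\max(1,m_1)\max(1,m_2)]^{-1/2})$, uniformly in the level and in $\beta$. We ask how much of this estimate is left without convexity.

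For the SIP method on quasi-uniform meshes, the multigrid bounds of \cite{BZ} follow the index of elliptic regularity. On $\O$ they give at best $m^{-2/3}$ when $m_1=m_2=m$. The rate $m^{-1}$ has been recovered on graded meshes \cite{BCGS}. In \cite[Example 7.2]{Liu} the rate on $\O$ is also described as $m^{-2/3}$, although the tabulated contraction numbers are roughly halved when $m$ is doubled.

It turns out that the answer depends on the penalty parameter $\sigma$. Let $E_k$ be the error propagation operator on level $k$ for the meshes of that example. We show that there is an absolute constant $\sigma_*>4$ such that, for $\sigma$ in a compact subset of $(4,\infty)$ and sufficiently large $m$,
\begin{alignat}{2}
\sup_k\|E_k\|&\approx|\sigma-\sigma_*|\,m^{-2/3}+m^{-1}&\qquad&\text{if }m_1=m_2=m,\label{eq:main1}\\
\sup_k\|E_k\|&\approx m^{-1/3}&&\text{if }m_1=m,\ m_2=0.\label{eq:main2}
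\end{alignat}
These estimates hold in the energy norm, uniformly in $\beta$, and for every preconditioner allowed in \cite{Liu}. So the symmetric cycle attains the convex rate for one value of $\sigma$ and for no other, and the one-sided cycle never attains its convex rate $m^{-1/2}$. For $\sigma=\sigma_*$ the DG solution also converges with order $h^2$ in a weighted $L_2$ norm, in place of $h^{4/3}$, if the data lie in the dual weighted space (Corollary \ref{cor:poll}). We prove that $\sigma_*$ exists and is unique, but we do not compute its numerical value.

The closest earlier work is on energy-corrected methods. Following Zenger and Gietl \cite{ZG}, Egger, R\"ude and Wohlmuth \cite{ERW} showed that pollution disappears if a conforming method is modified near the corner so that it reproduces the energy of the singular function. This principle is theirs, as is the use of mirror symmetry to remove the second singular function; see also \cite{HPW}. In \cite{RWW} the correction parameter is obtained from the roots of an energy defect. Our point is that the standard SIP method needs no modification: its own energy defect changes sign inside the coercive range. We then localize the error expansion to the length scale of the smoother, uniformly in $\beta$, which leads to \eqref{eq:main1}. A negative energy defect is familiar for Crouzeix--Raviart elements \cite{AD}. The penalty was used to optimize two-level constants, by Fourier analysis in one dimension, in \cite{LG}. Our proof of the sign change uses a discrete power function built from discrete exponentials, a technique taken from \cite{Kenyon,BMS}.

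Section \ref{sec:cont} collects regularity estimates. Section \ref{sec:disc} defines $\sigma_*$ and derives the error expansion. The algorithm is recalled in Section \ref{sec:mg}, and \eqref{eq:main1}--\eqref{eq:main2} are proved in Sections \ref{sec:sa} and \ref{sec:conv}. Section \ref{sec:concl} contains some remarks, and two explicit computations are deferred to Appendices \ref{app:sign} and \ref{app:smooth}.

We fix an interval $[\sigma_0,\sigma_1]\subset(4,\infty)$ that contains $\sigma$. The positive constants $c$, $C$ and those hidden in $\lesssim$ and $\approx$ may depend on this interval, on $\bz$ and $\gamma$, and on the constants in \eqref{eq:L} and \eqref{eq:damp}. They are independent of $\sigma$, $\beta$, $m$ and the mesh size. We write $\|\cdot\|_0$ for the $L_2$ norm, and $\|\cdot\|_T$, $\|\cdot\|_{\partial T}$ for its local versions. Derivatives of DG functions are taken elementwise.

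\section{Continuous Problem}\label{sec:cont}

Put $\ve=\beta^{1/4}$, $\cA=\ve^{-2}\cB$ and $\|v\|_\ve^2=\|\nabla v\|_0^2+\ve^{-2}\|v\|_0^2$. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\ve$ on $H^1_0(\O)$. Capital letters denote pairs of functions. For data $F,G\in[L_2(\O)]^2$ we define $U=(u_1,u_2)$ and $W=(w_1,w_2)$ in $[H^1_0(\O)]^2$ by
\begin{equation}\label{eq:UW}
\cA(U,Z)=(F,Z),\qquad\cA(Z,W)=(G,Z)\qquad\forall Z\in[H^1_0(\O)]^2.
\end{equation}
If $X=(p,y)$ and $Z=(p-y,-p-y)$, then
\begin{equation}\label{eq:infsup}
\cA(X,Z)=\cA(Z,X)=a(p,p)+a(y,y)+\ve^{-2}\|X\|_0^2 .
\end{equation}
Hence both problems are well posed, with $\|U\|_\ve\lesssim\|F\|_*$ and $\|W\|_\ve\lesssim\|G\|_*$.

Let $(r,\theta)$, $0<\theta<\frac{3\pi}2$, be polar coordinates. Poincar\'e's inequality in $\theta$ gives
\begin{equation}\label{eq:hardy}
\tfrac23\|v/r\|_0\le\|\nabla v\|_0\qquad\forall v\in H^1_0(\O).
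\end{equation}
Fix a smooth $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$, and set
\[
s=r^{2/3}\sin\tfrac{2\theta}3,\qquad s_\ell=\chi(r/\ell)s,\qquad\cD=\{u\in H^1_0(\O):\Delta u\in L_2(\O)\}.
\]
The domain is invariant under the reflection $\theta\mapsto\frac{3\pi}2-\theta$. We write $u^{\rm ev}$ for the even part of $u$. Note that $s$ is even.

We use the following classical facts \cite{Kon,NP,Gri}. Every $u\in\cD$ has a unique splitting $u=\kappa(u)s_1+v$ with $\kappa(u)\in\mathbb R$ and $v\in H^2(\O)$, and
\begin{align}
|\kappa(u)|+\|D^2v\|_0&\lesssim\|\Delta u\|_0,\label{eq:K1}\\
\|r^{-3/2}u\|_0+\|r^{-1/2}\nabla u\|_0+\|r^{1/2}D^2u\|_0&\lesssim\|r^{1/2}\Delta u\|_0,\label{eq:K2}\\
\|r^{-1/2}D^2v^{\rm ev}\|_0&\lesssim\|r^{-1/2}\Delta u\|_0.\label{eq:K3}
\end{align}
In Kondrat'ev's theorem, \eqref{eq:K3} holds for $v$ after a multiple of $\chi(r)r^{4/3}\sin\frac{4\theta}3$ is subtracted. This function is odd, so it drops out of $v^{\rm ev}$. Finally, $\|D^2v\|_0=\|\Delta v\|_0$ on $H^2(\O)\cap H^1_0(\O)$.

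\begin{lemma}\label{lem:split}
Let $u\in\cD$, $0<\ell\le1$ and $u_R=u-\kappa(u)s_\ell$. Then
\begin{align*}
\ell^{2/3}|\kappa(u)|+\ell\|D^2u_R\|_0+\ell^{1/2}\|r^{-1/2}\nabla u\|_0&\lesssim\|\nabla u\|_0+\ell\|\Delta u\|_0,\\
\ell^{3/2}\|r^{-1/2}D^2u_R^{\rm ev}\|_0&\lesssim\|\nabla u\|_0+\ell\|\Delta u\|_0+\ell^{3/2}\|r^{-1/2}\Delta u\|_0.
\end{align*}
\end{lemma}

\begin{proof}
Apply \eqref{eq:K1}--\eqref{eq:K3} to $x\mapsto\chi(|x|)u(\ell x)$. Apply $\|D^2v\|_0=\|\Delta v\|_0$ to $v=(1-\chi(r/\ell))u$, which vanishes for $r<\ell/4$. The terms with derivatives of the cut-off are supported where $r\approx\ell$, and are controlled by \eqref{eq:hardy}.
\end{proof}

We measure data at the length scale $\ell$ by
\[
\cN_\ell(F)=\|F\|_*+\ell\|F\|_0+\ell^{3/2}\|r^{-1/2}F\|_0 .
\]

\begin{lemma}\label{lem:reg}
For $0<\ell\le\ve$ we have
\[
\|U\|_\ve+\ell\|\Delta U\|_0+\ell^{3/2}\|r^{-1/2}\Delta U\|_0\lesssim\cN_\ell(F),
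\]
and likewise for $W$ and $G$.
\end{lemma}

\begin{proof}
The equations give $|\Delta U|\lesssim|F|+|\nabla U|+\ve^{-2}|U|$, which bounds $\ell\|\Delta U\|_0$. For the weighted term, use Lemma \ref{lem:split} for $r^{-1/2}\nabla U$, and $\|r^{-1/2}U\|_0\lesssim\ve^{1/2}\|U\|_\ve$, which follows from \eqref{eq:hardy}.
\end{proof}

\begin{lemma}\label{lem:rd}
If $w\in\cD$ and $-\Delta w+\ve^{-2}w=f$, then
\[
\|\nabla w\|_0+\ve\|\Delta w\|_0\lesssim\ve\|f\|_0\qquad\text{and}\qquad\|r^{1/2}\Delta w\|_0\le2\|r^{1/2}f\|_0.
\]
\end{lemma}

\begin{proof}
For the first estimate, test with $w$. For the second, test with $rw$. By \eqref{eq:hardy}, $(\nabla w,\nabla(rw))=\|\nabla(r^{1/2}w)\|_0^2-\frac14\|r^{-1/2}w\|_0^2\ge0$. Hence $\ve^{-2}\|r^{1/2}w\|_0\le\|r^{1/2}f\|_0$.
\end{proof}

\section{Discrete Problem}\label{sec:disc}

Divide $\O$ into squares of side $h=2^{-k-1}$, $k\ge0$, and cut each square by its diagonal parallel to $(1,1)$. This mesh is congruent to the $k$th mesh of \cite[Example 7.2]{Liu}, and it is invariant under the reflection above. Let $V_h$ be the space of discontinuous piecewise linear functions, and put $\rho_T=\max_Tr\ge h$.

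\subsection{Discontinuous Galerkin methods}
On an edge $e$ of a triangle $T$, let $\bn$ be the outward normal, $h_e$ the length and $m_e$ the midpoint. Let $[v]$ be the trace from $T$ minus the trace from the neighbor, the latter being zero on $\partial\O$. On interior edges $\{v\}$ is the average. Set $\alpha_e=\frac12$ on interior edges and $\alpha_e=1$ on boundary edges. The SIP form is $\sip=\sum_Ta_T$, where
\[
a_T(u,v)=(\nabla u,\nabla v)_T-\sum_{e\subset\partial T}\alpha_e\Big((\partial_\bn u|_T,[v])_e+(\partial_\bn v|_T,[u])_e-\frac\sigma{h_e}([u],[v])_e\Big).
\]
With $\Gamma_-=\{x\in\partial\O:\bz\cdot\bn<0\}$, the advection-reaction form is
\[
\ar(u,v)=(\bz\cdot\nabla u+\gamma u,v)-\sum_{e\text{ interior}}(\bz\cdot\bn[u],\{v\})_e-(\bz\cdot\bn\,u,v)_{\Gamma_-}.
\]
This is the form of \cite{Liu} when $\Gamma_-$ is a union of edges. Replacing $a$ by $\sip+\ar$ in $\cA$ defines $\cA_h$. The discrete solution $U_h\in V_h^2$ satisfies $\cA_h(U_h,Z)=(F,Z)$ for all $Z\in V_h^2$.

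On $\cD+V_h$ we use
\[
|v|_{h,T}^2=\|\nabla v\|_T^2+h\|\nabla v|_T\|_{\partial T}^2+h^{-1}\|[v]\|_{\partial T}^2,\qquad\|v\|_{h,T}^2=|v|_{h,T}^2+\ve^{-2}\|v\|_T^2,
\]
and the corresponding global norms $|\cdot|_h$ and $\|\cdot\|_h$. Clearly $|a_T(u,v)|\lesssim|u|_{h,T}|v|_{h,T}$. For $v\in V_h$, let $\mu_e(v)$ be the difference of the values of $[v]$ at the two ends of $e$.

\begin{lemma}\label{lem:coer}
For $v\in V_h$ we have $a_T(v,v)\gtrsim|v|_{h,T}^2$ and $\sip(v,v)\ge\frac13\sum_e\mu_e(v)^2$.
\end{lemma}

\begin{proof}
No hypotenuse lies on $\partial\O$. Hence, with $\nabla v|_T=(g_1,g_2)$,
\[
\sum_{e\subset\partial T}\alpha_e(h_e\partial_\bn v)^2\le h^2\big(g_1^2+g_2^2+\tfrac12(g_1-g_2)^2\big)\le4\|\nabla v\|_T^2.
\]
Also $h_e^{-1}\|[v]\|_e^2=[v](m_e)^2+\mu_e^2/12$. For $4\le\tau\le\sigma$, Young's inequality gives
\[
a_T(v,v)\ge\Big(1-\frac4\tau\Big)\|\nabla v\|_T^2+\sum_{e\subset\partial T}\alpha_e\Big((\sigma-\tau)[v](m_e)^2+\frac\sigma{12}\mu_e^2\Big).
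\]
Take $\tau=(4+\sigma)/2$.
\end{proof}

Integration by parts shows that $\ar(v,v)\ge0$. So the discrete version of \eqref{eq:infsup} yields
\begin{equation}\label{eq:dstab}
\|X\|_h\approx\sup_{Z\in V_h^2}\frac{\cA_h(X,Z)}{\|Z\|_h}\approx\sup_{Z\in V_h^2}\frac{\cA_h(Z,X)}{\|Z\|_h}\qquad\forall X\in V_h^2.
\end{equation}
Since $\cD\subset H^{3/2+\delta}(\O)$ for some $\delta>0$, the usual consistency relations hold: $\cA_h(U,Z)=(F,Z)$ and $\cA_h(Z,W)=(G,Z)$ for $Z\in(\cD+V_h)^2$.

For $v\in V_h$, nodal averaging gives $\tilde v\in H^1_0(\O)$ with $h^{-1}\|v-\tilde v\|_0+\|\nabla\tilde v\|_0\lesssim|v|_h$ (cf. \cite{BS}). Thus \eqref{eq:hardy} implies $\sum_T\rho_T^{-2}\|v\|_T^2\lesssim|v|_h^2$. Moreover $\|r^{-1/2}v\|_T\approx\rho_T^{-1/2}\|v\|_T$. Hence, for $v\in V_h$ and $\ell\ge h$,
\begin{equation}\label{eq:dhardy}
\|r^{-1/2}v\|_0^2\lesssim\|v\|_0|v|_h,\qquad\|v\|_{L_2(r<\ell)}\lesssim\ell|v|_h.
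\end{equation}

\subsection{Interpolation and Ritz projection}
For the rest of this section,
\[
h\le\ell\le\ve\qquad\text{and}\qquad t=h/\ell .
\]
Let $\Pi_h$ be elementwise nodal interpolation and put $\eta_\ell=s_\ell-\Pi_hs_\ell$. Standard estimates, with scaling on the five triangles at the corner, give
\begin{equation}\label{eq:int1}
\|u-\Pi_hu\|_{h,T}\lesssim h\|D^2u\|_T,\qquad h^{-1}\|\eta_\ell\|_T+\|\eta_\ell\|_{h,T}\lesssim h^2\rho_T^{-4/3}
\end{equation}
for $u\in H^2(\O)\cap H^1_0(\O)$. In particular $\|\eta_\ell\|_h\lesssim h^{2/3}$. For $u\in\cD$,
\begin{equation}\label{eq:int2}
\|u-\Pi_hu\|_h\lesssim t^{2/3}(\|\nabla u\|_0+\ell\|\Delta u\|_0),\qquad\|u-\Pi_hu\|_h\lesssim h^{1/2}\|r^{1/2}\Delta u\|_0.
\end{equation}
The first estimate follows from Lemma \ref{lem:split}. The second follows from \eqref{eq:K2} and scaling. Here the trace of $\nabla u$ on an edge through the corner is bounded by $\|r^{-1/2}\nabla u\|_T+\|r^{1/2}D^2u\|_T$, by the one-dimensional trace inequality in $\theta$.

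Let $b_h=\sip+\ve^{-2}(\cdot,\cdot)$, let $Q_h:\cD\to V_h$ be its Ritz projection, and define
\[
D_h(u,w)=b_h(u-Q_hu,w-Q_hw).
\]
Then $D_h(u,u)=\min_{v\in V_h}b_h(u-v,u-v)$. This number can be negative, because coercivity holds only on $V_h$. For $d=u-Q_hu$ we have $\|d\|_h\lesssim\|u-\Pi_hu\|_h$. With $w$ and $f$ as in Lemma \ref{lem:rd} we have $(d,f)=b_h(d,w-\Pi_hw)$. So \eqref{eq:int2}, used with $\ell=\ve$, gives
\begin{equation}\label{eq:dual}
\|d\|_0\lesssim\ve(h/\ve)^{2/3}\|d\|_h,\qquad\|r^{-1/2}d\|_0\lesssim h^{1/2}\|d\|_h.
\end{equation}

The next lemma is a weighted energy estimate of the Nitsche--Schatz type.

\begin{lemma}\label{lem:weight}
The function $\xi=\Pi_hs_\ell-Q_hs_\ell$ satisfies
\[
\sum_T\rho_T^{-1}\|\xi\|_T^2\lesssim h^{7/3},\qquad\sum_T\rho_T\big(\|\eta_\ell\|_{h,T}^2+\|\xi\|_{h,T}^2\big)\lesssim h^2\ell^{1/3}.
\]
\end{lemma}

\begin{proof}
We have $\|\xi\|_h\lesssim h^{2/3}$. The first estimate follows from \eqref{eq:dual}, applied to $d=\eta_\ell+\xi$, and from \eqref{eq:int1}. The bound for $\eta_\ell$ follows from \eqref{eq:int1}, since $\eta_\ell$ is supported in $r\le\ell/2+2h$.

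If $f$ is Lipschitz and $f_T$ is one of its values on $T$, then
\begin{equation}\label{eq:super}
\|\Pi_h(f\xi)-f_T\xi\|_{h,T}\lesssim{\rm Lip}(f)\big(\|\xi\|_T+h\|\xi\|_{h,T}\big).
\end{equation}
This follows from an inverse estimate and the identity $[\Pi_h(f\xi)]=\Pi_h(f[\xi])$. Take $f=r$ and $f_T=\rho_T$. The relation $b_h(\eta_\ell+\xi,\Pi_h(r\xi))=0$ and Lemma \ref{lem:coer} give
\[
\sum_T\rho_T\|\xi\|_{h,T}^2\lesssim\sum_T\rho_T\|\eta_\ell\|_{h,T}\|\xi\|_{h,T}+\sum_T\big(\|\eta_\ell\|_{h,T}+\|\xi\|_{h,T}\big)\big(\|\xi\|_T+h\|\xi\|_{h,T}\big).
\]
By Young's inequality the left side is at most a constant times
\[
\sum_T\rho_T\|\eta_\ell\|_{h,T}^2+\sum_T\rho_T^{-1}\|\xi\|_T^2+h\|\xi\|_h^2\lesssim h^2\ell^{1/3}.\qedhere
\]
\end{proof}

\subsection{The corner constant}
Equip the infinite sector $\cK=\{0<\theta<\frac{3\pi}2\}$ with the same mesh pattern and $h=1$. Let $a_\cK$, $|\cdot|_\cK$ and $\Pi$ be its SIP form, DG norm and interpolant, and let $V_c$ be the space of DG functions with bounded support. The function $\eta=s-\Pi s$ satisfies the second bound in \eqref{eq:int1}, so $|\eta|_\cK<\infty$. For $\sigma>4$ define
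\[
\cF_\sigma(\xi)=a_\cK(\eta+\xi,\eta+\xi),\qquad\Lambda(\sigma)=\inf_{\xi\in V_c}\cF_\sigma(\xi).
\]

\begin{lemma}\label{lem:root}
The function $\Lambda$ has exactly one zero $\sigma_*$ in $(4,\infty)$, and $|\Lambda(\sigma)|\approx|\sigma-\sigma_*|$ on $[\sigma_0,\sigma_1]$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:coer}, $\Lambda$ is finite. As an infimum of nondecreasing affine functions, it is concave and nondecreasing. Appendix \ref{app:sign} shows that $\Lambda(4.01)<0$. For $d=\eta+\xi$, Young's inequality and the discrete trace inequality give
\[
\cF_\sigma(\xi)\ge\|\nabla d\|_0^2-\sigma^{-1}\sum_T\sum_{e\subset\partial T}h_e\|\nabla d|_T\|_e^2\ge(1-C/\sigma)\|\nabla d\|_0^2-C/\sigma,
\]
with an absolute constant $C$. Also $\|\nabla d\|_0\ge c$, because $s$ is not linear on any triangle. Hence $\Lambda(\sigma)>0$ for large $\sigma$. A concave nondecreasing function that changes sign has a single zero, and $\Lambda(\sigma)/(\sigma-\sigma_*)$ is positive and nonincreasing.
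\end{proof}

\begin{lemma}\label{lem:defect}
We have $|D_h(s_\ell,s_\ell)-\Lambda(\sigma)h^{4/3}|\lesssim h^{4/3}t^{2/3}$.
\end{lemma}

\begin{proof}
Let $\Lambda_n$ denote $h^{-4/3}D_h(s_\ell,s_\ell)$ for any admissible triple $(h,\ell,\ve)$ with $\ell/h=n$. Since $|\Lambda_n|+|\Lambda|\lesssim1$, we may assume that $n$ is large. Rescale to mesh size $1$ and divide functions by $h^{2/3}$. Then $s_\ell$ becomes $s_n$, the mass term has a coefficient at most $n^{-2}$, and Lemma \ref{lem:weight} becomes
\begin{equation}\label{eq:resc}
\sum_T\rho_T^{-1}\|\xi\|_T^2\lesssim1,\qquad\sum_T\rho_T\big(\|\eta_n\|_{h,T}^2+\|\xi\|_{h,T}^2\big)\lesssim n^{1/3}.
\end{equation}

Put $\hat\xi=\Pi(\chi(16r/n)\xi)$. It is supported in $r\le n/32+2$, and $\|\hat\xi\|_0^2\lesssim n$. On the triangles with $\rho_T\le n/128$, the SIP contributions to $\Lambda_n$ and to $\cF_\sigma(\hat\xi)$ coincide, and the mass terms add up to $O(n^{-1})$. The other triangles contribute $O(n^{-2/3})$ to both, by \eqref{eq:int1}, \eqref{eq:super} and \eqref{eq:resc}. Thus
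\begin{equation}\label{eq:cut1}
\Lambda\le\cF_\sigma(\hat\xi)\le\Lambda_n+Cn^{-2/3}.
\end{equation}
Conversely, let $\xi'\in V_c$ be supported in $r\le n/8$. Since $\eta_n=\eta$ on the triangles with $\rho_T\le n/4$, the minimizing property of $Q_h$ and \eqref{eq:int1} give
\begin{equation}\label{eq:cut2}
\Lambda_n\le\cF_\sigma(\xi')+Cn^{-2/3}+Cn^{-2}\|\xi'\|_0^2.
\end{equation}
Take for $\xi'$ the function $\hat\xi$ of a triple with ratio $2n$. This gives $\Lambda_n\le\Lambda_{2n}+Cn^{-2/3}$, and by iteration $\Lambda_n\le\Lambda_{2^jn}+Cn^{-2/3}$ for all $j$. Finally, \eqref{eq:cut2} with a fixed $\xi'$ shows that $\limsup_j\Lambda_{2^jn}\le\Lambda$.
\end{proof}

\subsection{Error estimates}

\begin{theorem}\label{thm:exp}
Let $h\le\ell\le\ve$, $t=h/\ell$, and $r^{-1/2}F,\,r^{-1/2}G\in[L_2(\O)]^2$. Then $\|U-U_h\|_h\lesssim t^{2/3}\cN_\ell(F)$ and
\[
\Big|(U-U_h,G)-\Lambda(\sigma)h^{4/3}\big(\kappa(u_1)\kappa(w_1)-\kappa(u_2)\kappa(w_2)\big)\Big|\lesssim t^2\cN_\ell(F)\cN_\ell(G).
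\]
\end{theorem}

\begin{proof}
By \eqref{eq:dstab} and consistency, $\|U-U_h\|_h\lesssim\|U-\Pi_hU\|_h$. The first claim now follows from \eqref{eq:int2} and Lemma \ref{lem:reg}.

Write $\cA_h((p,y),(q,z))=b_h(p,q)-b_h(y,z)+\mathcal R_h((p,y),(q,z))$. The remainder consists of mass terms and advection-reaction terms. Integrating $\ar(q,p)$ by parts and using the trace inequality, we find
\[
|\mathcal R_h(X,Z)|\lesssim\ve^{-1}\|X\|_h(\|Z\|_0+h\|Z\|_h).
\]
Since $(U-U_h,G)=\cA_h(U-U_h,W-Q_hW)$, the estimate \eqref{eq:dual} gives
\begin{equation}\label{eq:reduce}
\big|(U-U_h,G)-D_h(u_1,w_1)+D_h(u_2,w_2)\big|\lesssim t^{2/3}\|U-\Pi_hU\|_h\|W-\Pi_hW\|_h.
\end{equation}
Normalize $\cN_\ell(F)=\cN_\ell(G)=1$. Then the right side is $O(t^2)$.

Split $u=u_i$ and $w=w_i$ as in Lemma \ref{lem:split}. By Lemma \ref{lem:reg},
\[
|\kappa(w)|\lesssim\ell^{-2/3},\qquad\|D^2w_R\|_0\lesssim\ell^{-1},\qquad\|r^{-1/2}D^2w_R^{\rm ev}\|_0\lesssim\ell^{-3/2},
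\]
and likewise for $u$. Hence $D_h(u_R,w_R)=O(t^2)$, and Lemma \ref{lem:defect} gives
\[
\kappa(u)\kappa(w)D_h(s_\ell,s_\ell)=\kappa(u)\kappa(w)\Lambda(\sigma)h^{4/3}+O(t^2).
\]
The form $D_h$ is invariant under the reflection and $s_\ell$ is even. Therefore, by Lemma \ref{lem:weight}, \eqref{eq:int1} and $\rho_T\ge r$ on $T$,
\[
|D_h(s_\ell,w_R)|=|b_h(\eta_\ell+\xi,w_R^{\rm ev}-\Pi_hw_R^{\rm ev})|\lesssim h\ell^{1/6}\cdot h\|r^{-1/2}D^2w_R^{\rm ev}\|_0\lesssim h^2\ell^{-4/3}.
\]
So $\kappa(u)D_h(s_\ell,w_R)=O(t^2)$, and the other mixed term is treated in the same way.
\end{proof}

\begin{corollary}\label{cor:poll}
Let $r^{-1/2}F\in[L_2(\O)]^2$ and $h\le\beta^{1/4}$. If $\sigma=\sigma_*$, then
\[
\|r^{1/2}(U-U_h)\|_0\lesssim h^2\|r^{-1/2}F\|_0.
\]
If $\sigma\ne\sigma_*$ and $(\kappa(u_1),\kappa(u_2))\ne0$, then for fixed $\beta$ this error has the exact order $h^{4/3}$ as $h\to0$.
\end{corollary}

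\begin{proof}
Take $\ell=\ve$ and note that $\cN_\ve(G)\lesssim\ve\|r^{-1/2}G\|_0$. The upper bounds follow by taking the supremum over $G$. For the lower bound, choose $W=(s_1,0)$ or $W=(0,s_1)$.
\end{proof}

\section{Multigrid Methods}\label{sec:mg}

We recall the algorithm of \cite{Liu}.

\subsection{Set-Up}
Let $h_k=2^{-k-1}$, and use the index $k$ for the objects on this mesh. On $V_k^2$ put
\[
[X,Z]_k=h_k^2\sum_T\sum_{x\text{ vertex of }T}X|_T(x)\cdot Z|_T(x),
\]
and define $\fB_k$ by $[\fB_kX,Z]_k=\ve^2\cA_k(X,Z)$. Transposes refer to these inner products. Let $I_{k-1}^k$ be the natural injection, and let $P_k^{k-1}=\fB_{k-1}^{-1}(I_{k-1}^k)^t\fB_k$, so that $P_k^{k-1}U_k=U_{k-1}$. By \eqref{eq:dstab}, both operators are uniformly bounded in the norms $\|\cdot\|_{h_k}$.

\subsection{A Block-Diagonal Preconditioner}
Let $\fC_k={\rm diag}(L_k,L_k)$ be any symmetric operator such that
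\begin{equation}\label{eq:L}
[\fC_kX,X]_k\approx\ve^2\|X\|_{h_k}^2\qquad\forall X\in V_k^2.
\end{equation}
Put $\fG_k=\fB_k^t\fC_k^{-1}\fB_k$ and $\tilde\fG_k=\fB_k\fC_k^{-1}\fB_k^t$. By \eqref{eq:dstab},
\begin{equation}\label{eq:G}
[\fG_kX,X]_k\approx[\tilde\fG_kX,X]_k\approx\ve^2\|X\|_{h_k}^2.
\end{equation}
The two operators have the same spectrum, because $\fB_k^t=\mathfrak J\fB_k\mathfrak J$ for $\mathfrak J(p,y)=(-y,p)$. It lies in $[c,C(1+\ve^2h_k^{-2})]$. The damping factor is required to satisfy
\begin{equation}\label{eq:damp}
\lambda_k\approx(1+\ve^2h_k^{-2})^{-1},\qquad\lambda_k\lambda_{\max}(\fG_k)\le\lambda_*<2,
\end{equation}
which covers both choices in \cite{Liu}. Operator norms $\|\cdot\|$ refer to the energy norm $[\fG_kX,X]_k^{1/2}$. Up to constants they may be computed with $\|\cdot\|_{h_k}$.

\subsection{$W$-cycle algorithm}
Level $0$ is solved directly. On level $k\ge1$, the algorithm for $\fB_kX=Y$ has three stages:
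\begin{enumerate}
\item $m_1$ steps $X\leftarrow X+\lambda_k\fC_k^{-1}\fB_k^t(Y-\fB_kX)$;
\item a correction by two cycles on level $k-1$, started from zero;
\item $m_2$ steps $X\leftarrow X+\lambda_k\fB_k^t\fC_k^{-1}(Y-\fB_kX)$.
\end{enumerate}
Put $R_k=Id-\lambda_k\fG_k$, $\tilde R_k=Id-\lambda_k\tilde\fG_k$ and $S_k=\fB_k^{-1}\tilde R_k\fB_k$. Then $E_0=0$ and
\begin{equation}\label{eq:rec}
E_k=E_k^{\rm tg}+R_k^{m_2}I_{k-1}^kE_{k-1}^2P_k^{k-1}S_k^{m_1},\qquad E_k^{\rm tg}=R_k^{m_2}(Id-I_{k-1}^kP_k^{k-1})S_k^{m_1}.
\end{equation}

\section{Smoothing and Approximation Properties}\label{sec:sa}

\subsection{Smoothing Properties}
Put $\|X\|_{*,k}=\sup_Z[X,Z]_k/\|Z\|_{h_k}$. The length scale of $m$ smoothing steps is $\ell_m=h_k\sqrt m$.

\begin{lemma}\label{lem:sm}
We have $\|R_k^m\|+\|S_k^m\|\lesssim e^{-c\lambda_km}$. If $h_k\le\ve$, $m\ge1$, $R\in\{R_k,\tilde R_k\}$ and $Y=X-R^mX$, then
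\begin{align}
\|R^mX\|_{*,k}+\ell_m\|R^mX\|_0+\ell_m^2\|R^mX\|_{h_k}&\lesssim e^{-c\ell_m^2/\ve^2}\|X\|_{*,k},\label{eq:sm1}\\
\|Y\|_{*,k}+\ell_m\|Y\|_0+\ell_m^2\|Y\|_{h_k}&\lesssim\ell_m^2\|X\|_{h_k}.\label{eq:sm2}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathfrak H$ be $\ve^{-2}\fG_k$ or $\ve^{-2}\tilde\fG_k$, so that $R=Id-\tau\mathfrak H$ with $\tau=\ve^2\lambda_k$. By \eqref{eq:G}, the three norms are equivalent to $[\mathfrak H^jX,X]_k^{1/2}$ with $j=-1,0,1$. The eigenvalues $\nu$ of $\mathfrak H$ satisfy $\nu\gtrsim\ve^{-2}$, and by \eqref{eq:damp}
\[
|1-\tau\nu|^m\le e^{-cm\tau\nu},\qquad|1-(1-\tau\nu)^m|\le\min(2,m\tau\nu).
\]
If $h_k\le\ve$, then $m\tau\approx\ell_m^2$. The spectral theorem gives all the claims. For $S_k$ we also use $\|X\|_{h_k}\approx\ve^{-2}\|\fB_kX\|_{*,k}$.
\end{proof}

Let $\pi_k$ be the $L_2$ projection onto $V_k^2$, and define $M_k$ on $V_k^2$ by $(M_kX,Z)=[X,Z]_k$. The operator $M_k$ acts elementwise, is uniformly well conditioned, and multiplies constants by $6$. Since $\|\pi_kZ\|_{h_k}\lesssim\|Z\|_\ve$ on $[H^1_0(\O)]^2$, the estimate \eqref{eq:dhardy} gives
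\begin{equation}\label{eq:NM}
\cN_\ell(M_kX)\lesssim\|X\|_{*,k}+\ell\|X\|_0+\ell^{3/2}\|X\|_0^{1/2}\|X\|_{h_k}^{1/2}.
\end{equation}

\subsection{Approximation Properties}
Define
\[
\Theta_k(F,G)=(U_k-U_{k-1},G),\qquad\delta(t)=|\sigma-\sigma_*|\,t^{4/3}+t^2 .
\]
Note that $U_k-U_{k-1}$ depends only on $\pi_kF$, and $\Theta_k$ only on $\pi_kF$ and $\pi_kG$.

Let $\varphi$ be the fixed smooth function of Appendix \ref{app:smooth}. For $u\in\{s_1,\varphi\}$, we call the right-hand sides $F,G$ in \eqref{eq:UW} that belong to $U=W=(u(\cdot/\ell),0)$ the \emph{test data} of $u$ at scale $\ell$.

\begin{lemma}\label{lem:app}
Let $2h_k\le\ell\le\ve$ and $t=h_k/\ell$. Then
\begin{equation}\label{eq:app}
|\Theta_k(F,G)|\lesssim\delta(t)\cN_\ell(F)\cN_\ell(G),\qquad\|U_k-U_{k-1}\|_{h_k}\lesssim t^{2/3}\cN_\ell(F).
\end{equation}
If $t$ is sufficiently small, then $|\Theta_k(F,G)|\gtrsim\delta(t)$ for the test data of at least one $u\in\{s_1,\varphi\}$.
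\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:exp} on both levels, together with Lemmas \ref{lem:split}, \ref{lem:reg} and \ref{lem:root}. For the second estimate, note that the traces of the gradient can be dropped from the norm on $V_k$. This proves \eqref{eq:app}.

For $u=s_1$ we have $u(\cdot/\ell)=\ell^{-2/3}s_\ell$. So \eqref{eq:reduce} and Lemma \ref{lem:defect} give
\[
\Theta_k=(2^{4/3}-1)\Lambda(\sigma)t^{4/3}+O(t^2).
\]
For $u=\varphi$, \eqref{eq:reduce} and Lemma \ref{lem:phi} give
\[
\Theta_k\ge\tfrac4{30}t^2-\tfrac1{10}t^2-Ct^{8/3}\gtrsim t^2.
\]
The larger of the two values of $|\Theta_k|$ is therefore $\gtrsim\delta(t)$.
\end{proof}

The lower bounds require that the test data can be reached through the smoother, whatever the preconditioner is.

\begin{lemma}\label{lem:test}
Let $K\ge2$ and $K\ell_m\le\ell\le\ve/K$, and let $F,G$ be test data at scale $\ell$. Then $\cN_\ell(F)+\cN_\ell(G)\lesssim1$. Moreover there are $X\in V_k^2$ and data $F',G'$ such that $\|X\|_{*,k}\lesssim1$,
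\[
\pi_kF'=M_k\tilde R_k^mX,\qquad\pi_kG'=M_kR_k^mX,\qquad\cN_\ell(F-F')+\cN_\ell(G-G')\lesssim K^{-1/2}.
\]
\end{lemma}

\begin{proof}
The pair $F_0=(-\Delta[u(\cdot/\ell)],0)$ belongs to $[H^1_0(\O)]^2$ and satisfies $\|F_0\|_0\lesssim\ell^{-1}$ and $\|F_0\|_\ve\lesssim\ell^{-2}$. The data $F_0,F,G$ are supported in $r\le\ell$, and for such data $\|\cdot\|_*\lesssim\ell\|\cdot\|_0$ by \eqref{eq:hardy}. The differences $F-F_0$ and $G-F_0$ consist of the lower order terms. Hence scaling gives
\[
\cN_\ell(F_0)\lesssim1,\qquad\cN_\ell(F-F_0)+\cN_\ell(G-F_0)\lesssim\ell+\ell^2/\ve^2\lesssim K^{-1}.
\]

Put $X=M_k^{-1}\pi_kF_0$. Then $\|X\|_{*,k}\lesssim1$ by \eqref{eq:dhardy}. Also $\|X-\frac16\pi_kF_0\|_0\lesssim h_k\|\nabla\pi_kF_0\|_0$, so $\|X\|_{h_k}\lesssim\ell^{-2}$ by an inverse estimate. Set
\[
F'=F_0-M_k(X-\tilde R_k^mX),\qquad G'=F_0-M_k(X-R_k^mX).
\]
By \eqref{eq:sm2} and \eqref{eq:NM}, $\cN_\ell(F'-F_0)+\cN_\ell(G'-F_0)\lesssim K^{-2}+K^{-1}+K^{-1/2}$.
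\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Convergence of the two-grid algorithm}
For $X\in V_k^2$ put $\hat X=\ve^2\fB_k^{-1}X$, so that $\|\hat X\|_{h_k}\approx\|X\|_{*,k}$. Then $S_k^m\hat X$ is the discrete solution $U_k$ for the data $F=M_k\tilde R_k^mX$. Consequently
\begin{alignat}{2}
[E_k^{\rm tg}\hat X,Z]_k&=\Theta_k(M_k\tilde R_k^mX,M_kR_k^mZ)&\qquad&\text{if }m_1=m_2=m,\label{eq:id1}\\
E_k^{\rm tg}\hat X&=U_k-U_{k-1}&&\text{if }m_1=m,\ m_2=0.\label{eq:id2}
\end{alignat}
Put $\delta_m=\delta(m^{-1/2})=|\sigma-\sigma_*|m^{-2/3}+m^{-1}$.

\begin{lemma}\label{lem:tg}
Let $m\ge4$.
\begin{enumerate}
\item[(a)] If $m_1=m_2=m$, then $\|E_k^{\rm tg}\|\lesssim\delta_m$ for all $k\ge1$, and $\|E_k^{\rm tg}\|\gtrsim\delta_m$ whenever $mh_k^2\le c\beta^{1/2}$.
\item[(b)] If $m_1=m$ and $m_2=0$, then $\|E_k^{\rm tg}\|\lesssim m^{-1/3}$ for all $k\ge1$, and $\|E_k^{\rm tg}\|\gtrsim m^{-1/3}$ for infinitely many $k$.
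\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Upper bounds.} If $2h_k>\ve$, then $\lambda_k\approx1$ and $\|E_k^{\rm tg}\|\lesssim e^{-cm}$ by Lemma \ref{lem:sm}. Otherwise take $\ell=\min(\ell_m,\ve)\ge2h_k$. By \eqref{eq:sm1} and \eqref{eq:NM},
\[
\cN_\ell(M_kR_k^mX)+\cN_\ell(M_k\tilde R_k^mX)\lesssim e^{-c\ell_m^2/\ve^2}\|X\|_{*,k}.
\]
Insert this into \eqref{eq:app}, \eqref{eq:id1} and \eqref{eq:id2}. Here $t=m^{-1/2}\max(1,\ell_m/\ve)$, and the exponential absorbs the powers of $\ell_m/\ve$.

\emph{Lower bound in} (a). Let $K$ be a large constant, assume $mh_k^2\le K^{-4}\beta^{1/2}$, and put $\ell=K\ell_m$. Then $\ell\le\ve/K$ and $t=K^{-1}m^{-1/2}$. Choose the test data by Lemma \ref{lem:app}, and $X,F',G'$ by Lemma \ref{lem:test}. By \eqref{eq:id1} and \eqref{eq:app},
\[
\|E_k^{\rm tg}\|\gtrsim|[E_k^{\rm tg}\hat X,X]_k|=|\Theta_k(F',G')|\ge(c-CK^{-1/2})\,\delta(t),
\]
where $c$ and $C$ do not depend on $K$. Fix $K$ so large that the last factor in parentheses is at least $c/2$. Then $\delta(t)\approx\delta_m$.

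\emph{Lower bound in} (b). Take $k$ and $\ell$ as above, take the test data of $s_1$, and put $t_j=h_j/\ell$. For $j\ge k$ we have $\|\nabla(U-U_j)\|_0\approx t_j^{2/3}$. The upper bound is Theorem \ref{thm:exp}, and the lower bound follows by scaling on one triangle at the corner. So there is $j_0$, independent of $K$, with $\|\nabla(U_{k+j_0}-U_k)\|_0\gtrsim t_k^{2/3}$. Hence some $j\in(k,k+j_0]$ satisfies $\|U_j-U_{j-1}\|_{h_j}\gtrsim t_j^{2/3}$. Lemma \ref{lem:test} on level $j$, with \eqref{eq:app} and \eqref{eq:id2}, gives $\|E_j^{\rm tg}\|\gtrsim(c-CK^{-1/2})t_j^{2/3}$. For a fixed large $K$ this is $\gtrsim m^{-1/3}$.
\end{proof}

\subsection{Convergence of the $W$-Cycle Algorithm}

\begin{theorem}\label{thm:main}
Consider the L-shaped domain with the meshes of Section \ref{sec:disc}. Let $0<\beta\le1$ and $\sigma\in[\sigma_0,\sigma_1]\subset(4,\infty)$, and assume \eqref{eq:L} and \eqref{eq:damp}. There is an integer $m_*$, independent of $k$, $\beta$ and $\sigma$, such that the following statements hold for $m\ge m_*$.
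\begin{enumerate}
\item[(a)] If $m_1=m_2=m$, then
\[
\|E_k\|\lesssim|\sigma-\sigma_*|\,m^{-2/3}+m^{-1}\qquad\forall k\ge1,
\]
and the reverse inequality holds on every level with $mh_k^2\le c\beta^{1/2}$.
\item[(b)] If $m_1=m$ and $m_2=0$, then $\|E_k\|\lesssim m^{-1/3}$ for all $k\ge1$, and the reverse inequality holds for infinitely many $k$.
\end{enumerate}
The number $\sigma_*>4$ is the zero of $\Lambda$. It does not depend on $\beta$, $\bz$, $\gamma$ or the preconditioner.
\end{theorem}

\begin{proof}
By \eqref{eq:rec} and Lemma \ref{lem:sm}, $\big|\|E_k\|-\|E_k^{\rm tg}\|\big|\le C_1\|E_{k-1}\|^2$. Let $\tau_m$ be $\delta_m$ in case (a) and $m^{-1/3}$ in case (b), so that $\|E_k^{\rm tg}\|\le C_2\tau_m$. If $4C_1C_2\tau_m\le1$, induction from $E_0=0$ gives $\|E_k\|\le2C_2\tau_m$. It follows that $\|E_k\|\ge\|E_k^{\rm tg}\|-4C_1C_2^2\tau_m^2$. For large $m$ the lower bounds therefore carry over from Lemma \ref{lem:tg}.
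\end{proof}

\begin{remark}
For a symmetric positive definite problem with inherited forms and an energy-symmetric smoother $R$, the coarse grid correction $Id-P$ is an orthogonal projection. Then $\|R^m(Id-P)R^m\|=\|(Id-P)R^m\|^2$. For $\sigma=\sigma_*$, Theorem \ref{thm:main} gives $m^{-1}$ on the left and $m^{-2/3}$ on the right. There is no conflict, since the DG forms are not inherited: the penalty on a coarse function doubles under refinement. For the same reason the projection identities in \cite[Lemma 5.2]{Liu} do not hold, and we have not used them.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}

Theorem \ref{thm:main} determines, up to constants, the contraction number of the symmetric $W$-cycle on the fine levels of \cite[Example 7.2]{Liu} for large $m$. That experiment uses $\sigma=6$. For $\beta=10^{-2}$, $k=7$ and $m=16,32,64$ it reports $0.191$, $0.0950$, $0.0471$, against $0.190$, $0.0954$, $0.0470$ on the square. These numbers are compatible with \eqref{eq:main1}, but they do not locate $\sigma_*$, because the term $m^{-1}$ may dominate in this range of $m$. We make no claim that $\sigma_*$ equals $6$.

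Our proof that $\Lambda$ changes sign uses the particular mesh at the corner. We do not know which other angles and mesh patterns have an exceptional penalty parameter in the coercive range.

\appendix

\section{A Proof That $\Lambda(4.01)<0$}\label{app:sign}

We find the conforming approximation of $s$ on $\cK$ in closed form, and then lower its energy by an explicit correction.

For $v$ piecewise linear and an interior edge $e$, let $J_e(v)$ be $h_e$ times the sum of the two outward normal derivatives of $v$. Elementwise integration by parts shows that, for continuous piecewise linear $v$ with zero boundary values and any DG function $w$ with bounded support,
\begin{equation}\label{eq:flux}
a^{\rm sip}(v,w)=\sum_{e\text{ interior}}J_e(v)\{w\}(m_e).
\end{equation}
If $e$ has the ends $x,x'$ and the opposite vertices are $y,y'$, then
\begin{equation}\label{eq:J}
J_e(v)=v(x)+v(x')-v(y)-v(y')\quad\text{on a leg, and twice this on a diagonal.}
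\end{equation}

\subsection*{Step 1: a discrete power function}
Let $\omega=e^{i\pi/4}$. For a vertex $z=x+iy=re^{i\theta}$, the discrete exponential \cite{Kenyon,BMS} is
\[
\mathsf e(z,\lambda)=A^{x+y}B^{x-y},\qquad A=\frac{1-\omega\lambda}{1+\omega\lambda},\qquad B=\frac{1-\bar\omega\lambda}{1+\bar\omega\lambda}.
\]
Since $(A+A^{-1})(B+B^{-1})=4$, it is annihilated by the five-point Laplacian in $z$. It equals $1$ at $\lambda=0$ and at $\lambda=\infty$, and it has no poles where ${\rm Re}(\lambda z)\ge0$. Define $\Phi(0)=0$ and
\[
\Phi(z)=\frac1{2\Gamma(-2/3)}\int_{\arg\lambda=-\theta}(\mathsf e(z,\lambda)-1)\lambda^{-5/3}\,d\lambda .
\]
The ray may be rotated by up to $\pi/4$, so one ray serves for a vertex and its four neighbors. Hence $\Phi$ satisfies the five-point equation at every interior vertex of $\cK$.

From $\mathsf e(iz,-i\lambda)=\mathsf e(z,\lambda)$ we get $\Phi(iz)=e^{i\pi/3}\Phi(z)$, and $\Phi$ is real for $\theta=0$. So the continuous piecewise linear function $\hat s$ with the vertex values ${\rm Im}\,\Phi$ vanishes on $\partial\cK$. Put $g=\Gamma(5/3)$. The integrals
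\[
\int_0^\infty\frac{\tau^{-2/3}\,d\tau}{1+\sqrt2\tau+\tau^2}=\frac{\sqrt2\,\pi}{\sqrt3},\qquad\int_0^\infty\frac{\tau^{-2/3}\,d\tau}{(1+\tau)^2}=\Gamma(\tfrac13)\,g
\]
give $\Phi(1)=g$ and $\Phi(1+i)=\frac43ge^{i\pi/6}$. Therefore
\begin{equation}\label{eq:values}
\hat s(0,1)=\hat s(-1,0)=\tfrac{\sqrt3}2g,\qquad\hat s(1,1)=\hat s(-1,-1)=\tfrac23g .
\end{equation}

\subsection*{Step 2: its energy error}
Put $E(\tau)=\mathsf e(z,\tau e^{-i\theta})$ and $\varrho=\sqrt8\,r$. Then $E(1/\tau)=\overline{E(\tau)}$, and $\log E=-\varrho\tau+O(r\tau^3)$ for $\tau\le\frac12$. With $n_{1,2}=|x\pm y|$ and $\cos\phi_j=n_j/(\sqrt2r)$,
\[
|E(\tau)|^2=\prod_{j=1}^2\Big(\frac{1-2\tau\cos\phi_j+\tau^2}{1+2\tau\cos\phi_j+\tau^2}\Big)^{n_j}\le\exp\Big(-\frac{2\varrho\tau}{1+\tau^2}\Big).
\]
Hence $|E-e^{-\varrho\tau}|\lesssim r\tau^3e^{-cr\tau}$ on $(0,1]$, and
\begin{align*}
\int_0^\infty(E-1)\tau^{-5/3}d\tau&=\int_0^1(E-1)\tau^{-5/3}d\tau+\int_0^1(\bar E-1)\tau^{-1/3}d\tau\\
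&=\big(\Gamma(-\tfrac23)\varrho^{2/3}+\tfrac32\big)+\big(\Gamma(\tfrac23)\varrho^{-2/3}-\tfrac32\big)+O(r^{-4/3}).
\end{align*}
So $d=s-\hat s$ satisfies, for $r\ge1$,
\[
d=b\,r^{-2/3}\sin\tfrac{2\theta}3+O(r^{-4/3}),\qquad\nabla d=O(r^{-4/3}),\qquad b=\frac{\Gamma(2/3)}{6\,\Gamma(1/3)}.
\]
In particular $\Pi d$ is the limit in $|\cdot|_\cK$ of the continuous functions $\Pi(\chi(r/n)d)\in V_c$.

On this mesh the conforming stiffness matrix is the five-point Laplacian. So $\nabla d$ is orthogonal to the gradients of continuous functions in $V_c$ that vanish on $\partial\cK$, and hence also to $\nabla\Pi d$. Using $d=\eta+\Pi d$ and $|\eta-(s_n-\Pi s_n)|_\cK\to0$, we obtain
\[
\|\nabla d\|_0^2=(\nabla d,\nabla\eta)=\lim_{n\to\infty}(\nabla d,\nabla s_n)=-\lim_{n\to\infty}(d,\Delta s_n)=-\frac{3\pi b}4\int_0^\infty\Big(r\chi''+\frac73\chi'\Big)dr=\pi b .
\]
Since $\Gamma(\frac13)\Gamma(\frac23)=2\pi/\sqrt3$, this says
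\begin{equation}\label{eq:conf}
\|\nabla d\|_0^2=\tfrac{3\sqrt3}{16}\,g^2 .
\end{equation}

\subsection*{Step 3: a trial function}
Let $v$ be the continuous piecewise linear function with the values
\[
\tfrac3{40}\text{ at }(0,1),(-1,0),\qquad\tfrac2{40}\text{ at }(-1,1),\qquad\tfrac1{40}\text{ at }(0,2),(-1,2),(-2,1),(-2,0),
\]
and zero at all other vertices. The five-point formula gives $\|\nabla v\|_0^2=(104-48)/1600=7/200$.

Five triangles meet at the corner. They are separated by the rays $\theta=\frac\pi4,\frac\pi2,\pi,\frac{5\pi}4$. Let $w\in V_c$ take the values $w_1,w_2,w_3,w_2,w_1$ at the corner on these triangles, in this order, and let all its other nodal values vanish. Write $f_e^\pm$ for $h_e$ times the outward normal derivatives of $w$ on the two sides of $e$. Elementwise integration by parts gives
\[
a_\cK(w,w)=\sum_{e\text{ interior}}\big(f_e^+w^-(m_e)+f_e^-w^+(m_e)\big)+\sigma\sum_eh_e^{-1}\|[w]\|_e^2,
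\]
where we used that $\partial_\bn w=0$ on $\partial\cK$. The two fluxes are $w_1,w_2$ on the edge $\theta=\frac\pi4$, and $0,w_3$ on the edge $\theta=\frac\pi2$. Thus
\[
a_\cK(w,w)=2w_1w_2+w_2w_3+\tfrac{2\sigma}3\big(w_1^2+(w_1-w_2)^2+(w_2-w_3)^2\big).
\]
By \eqref{eq:flux}, \eqref{eq:J} and \eqref{eq:values},
\[
2a_\cK(\hat s/g+v,w)=2\big(\tfrac23-\tfrac{\sqrt3}2-\tfrac3{40}\big)(w_1+w_2)-\tfrac23(w_2+w_3).
\]

Take $(w_1,w_2,w_3)=(9,19,23)/60$ and $\xi=\Pi d-g(v+w)$, which lies in the closure of $V_c$. Since $a_\cK(s,w)=0$ and $(\nabla d,\nabla v)=0$, the identity \eqref{eq:conf} gives
\begin{align*}
g^{-2}\cF_\sigma(\xi)&=g^{-2}\|\nabla d\|_0^2+\|\nabla v\|_0^2+2a_\cK(\hat s/g+v,w)+a_\cK(w,w)\\
&=\frac{3\sqrt3}{16}+\frac7{200}+\Big(\frac{77}{900}-\frac{7\sqrt3}{15}\Big)+\Big(\frac{779}{3600}+\frac{197\sigma}{5400}\Big)\\
&=\frac{1043-603\sqrt3}{2160}+\frac{197(\sigma-4)}{5400}.
\end{align*}
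We have $3\cdot603^2=1090827>1089936=1044^2$. So the first fraction is less than $-1/2160$, while the second is less than $1/2700$ at $\sigma=4.01$. Hence $\Lambda(4.01)<0$.\qed

\section{A Smooth Test Function}\label{app:smooth}

\begin{lemma}\label{lem:phi}
There are $\varphi\in C_c^\infty(\O\cap\{r<\frac12\})$ and $t_0>0$ such that
\[
\frac{t^2}{30}\le D_h(\varphi(\cdot/\ell),\varphi(\cdot/\ell))\le\frac{t^2}{10}\qquad\text{whenever }\ell\le\ve\text{ and }t=h/\ell\le t_0 .
\]
\end{lemma}

\begin{proof}
Choose $\varphi$ with $\|\varphi_{11}\|_0=1$ and $\|\varphi_{12}\|_0+\|\varphi_{22}\|_0\le\delta$, where the indices denote derivatives and $\delta$ is a small absolute constant. A normalized product of a bump function and $\cos(Nx_1)$ has this property for large $N$.

Rescale so that $\ell=1$ and the mesh size is $t$. Put $\eta=\varphi-\Pi_h\varphi$ and $\xi=\Pi_h\varphi-Q_h\varphi$. The interpolation error of $x_1^2/2$ has mean square gradient $t^2/12$ on every triangle. Hence
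\[
\|\nabla\eta\|_0^2=t^2\big(\tfrac1{12}+O(\delta)+o(1)\big)\qquad\text{as }t\to0.
\]
The upper bound follows from $D_h\le b_h(\eta,\eta)=\|\nabla\eta\|_0^2+O(t^4)$.

For the lower bound, start from $D_h\ge\|\nabla\eta\|_0^2+2\sip(\eta,\xi)+\sip(\xi,\xi)$. By consistency and \eqref{eq:flux},
\[
\sip(\eta,\xi)=-(\Delta\varphi,\xi)-\sum_eJ_e\{\xi\}(m_e),\qquad J_e=J_e(\Pi_h\varphi).
\]
By \eqref{eq:J}, up to $O(t^3)$ the values of $J_e$ on vertical, horizontal and diagonal edges are
\[
-t^2(\varphi_{11}+\varphi_{12}),\qquad-t^2(\varphi_{22}+\varphi_{12}),\qquad2t^2\varphi_{12}.
\]
Their sum is $-t^2\Delta\varphi$. Let $T$ have the centroid $x_T$ and the vertices $z_1,z_2,z_3$, and let $e_i$ be the edge opposite $z_i$. Up to an error $O(t\|\xi\|_{L_1(r<1)})$,
\begin{align*}
\sip(\eta,\xi)&=\frac12\sum_T\sum_iJ_{e_i}\big(\xi|_T(x_T)-\xi|_T(m_{e_i})\big)\\
&=\frac1{12}\sum_T\sum_{i<j}(J_{e_i}-J_{e_j})\big(\xi|_T(z_i)-\xi|_T(z_j)\big).
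\end{align*}
Adjacent triangles are point reflections of each other. So the two coefficients that belong to a common edge are opposite up to $O(t^3)$, and
\[
\sip(\eta,\xi)=\sum_e\nu_e\mu_e(\xi)+O(t\|\xi\|_{L_1(r<1)}).
\]
Here $12|\nu_e|$ is the modulus of the difference of $J$ on the other two edges of an adjacent triangle. The term $t^2\varphi_{11}$ occurs in two of the three edge directions, so
\[
\sum_e\nu_e^2=t^2\big(\tfrac1{72}+O(\delta)+o(1)\big).
\]
By the second estimate in \eqref{eq:dual}, which is scale invariant, $\|\xi\|_{L_1(r<1)}=O(t^{3/2})$. Lemma \ref{lem:coer} and Young's inequality now give
\[
D_h\ge\|\nabla\eta\|_0^2-3\sum_e\nu_e^2-O(t^{5/2})=t^2\big(\tfrac1{24}+O(\delta)+o(1)\big).
\]
Choose first $\delta$ and then $t_0$ small.
\end{proof}

\end{document}
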